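# The Balanced Circulation Polytope: A Direct Proof by Exchanges

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of a theorem of Fremuth-Paeger and Jungnickel: in a balanced flow network with integral capacity bounds, the convex hull of the balanced circulations is obtained from the fractional balanced circulations by adding the inequalities of the nontrivial odd skew cuts. We write a fractional circulation as an average of integral vectors which respect the bounds and violate flow conservation as little as possible. If some violation remains, exchanges along walks exhibit a violated skew-cut inequality. The proof needs no reduction to matchings, no contraction, and no induction on the network. The only result quoted is strict complementary slackness for linear programs.

**Keywords:** balanced network flows; bidirected flows; odd-set inequalities; skew cuts; exchange arguments

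## 1. PRELIMINARIES

The main result of Fremuth-Paeger and Jungnickel [7, Theorem 33.2] is a linear description of the convex hull of balanced circulations. Their proof first treats perfect $b$-matchings, using the contraction and gluing method of Schrijver [14] and the structure of fractional vertices from [6]. One reduction then adds capacities, and a second one leads to balanced networks. At each step, the odd sets have to be translated and the redundant ones identified.

Apart from the restriction to nontrivial cuts, the theorem is a form of the result of Edmonds and Johnson [4] on bidirected flows. The standard derivation of that result also passes through a chain of reductions, ending at the matching polytope theorem of Edmonds [3]; see [1] and [16, Chapters 31–36]. The short proofs of Lovász [11] and Schrijver [14] cover the last link of this chain. Mömke [12] has recently extended odd-cut certificates to more general systems with an exchange property, by a longer argument involving contractions.

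We work in the given network throughout, and the nontriviality of the cut comes out of the same argument that finds it. The closest earlier proof is that of Lovász [11], who applies the exchange idea of Gallai [8] to the matchings which are optimal for a linear function. Measuring a solution by its total violation of the node constraints goes back to the factor theory of Lovász [10]; see also Sebő [17]. Lemma 4.1 below is the usual alternating walk argument, familiar from jump systems [2, 13]. What appears to be new is to apply these ideas to an optimum decomposition of the point to be separated, together with the exchange at the last exit from the cut in Theorem 5.1.

Our terminology follows [5, 7]. A **balanced flow network** $N$ is a finite digraph in which the nodes come in complementary pairs $v\ne v'$ and the arcs come in complementary pairs $a\ne a'$. If $a$ runs from $u$ to $v$, then $a'$ runs from $v'$ to $u'$. In particular, arcs from $v$ to $v'$ occur in parallel pairs. The arcs have integral bounds $lower(a)\le cap(a)$ which agree on $a$ and $a'$. We do not assume that $N$ is bipartite or that the bounds are nonnegative. Infinite bounds are treated in Corollary 5.3.

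For $x\in\mathbb R^{A(N)}$, the **excess** $e_x(v)$ is the inflow minus the outflow at $v$. A **fractional balanced circulation** is a solution of

$$\begin{array}{lll}
(p1) & lower(a)\le f(a)\le cap(a) & \text{for } a\in A(N),\\
(p2) & f(a)=f(a') & \text{for } a\in A(N),\\
(p3) & e_f(v)=0 & \text{for } v\in V(N).
\end{array}$$

An integral solution is a **balanced circulation**. By $X$, we denote the finite set of integral vectors which satisfy (p1) and (p2), but possibly not (p3).

A **walk** may repeat arcs, and it may traverse an arc $a$ backward, in which case we write $\bar a$. Connectivity refers to such walks. Let $\chi^a$ be $1$ on $a$ and $a'$ and $0$ elsewhere, and put $\chi^{\bar a}:=-\chi^a$. For a walk $p$, let $\chi^p$ be the sum of these vectors along $p$. If $p$ runs from $u$ to $v$, then replacing every arc by the reverse of its complement gives a walk $\bar p'$ from $u'$ to $v'$, and $\chi^{\bar p'}=-\chi^p$.

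Let $\varepsilon_v$ be the node vector which is $1$ at $v$, $-1$ at $v'$, and $0$ elsewhere. For a walk $p$ from $u$ to $v$, we have

$$e_{x+\chi^p}=e_x-\varepsilon_u+\varepsilon_v. \tag{1}$$

For $x\in X$, the excess vector is integral and antisymmetric, that is, $e_x(v')=-e_x(v)$. For any integral antisymmetric vector $d$, put $\|d\|:=\frac12\sum_v|d(v)|$. Then

$$\|d+\varepsilon_v\|=\begin{cases}\|d\|+1&\text{if } d(v)\ge0,\\ \|d\|-1&\text{if } d(v)<0,\end{cases} \tag{2}$$

and the same rule applies to $-\varepsilon_v=\varepsilon_{v'}$. We call $D(x):=\|e_x\|$ the **defect** of $x$. The balanced circulations are the members of $X$ with defect zero.

## 2. SKEW-CUT INEQUALITIES

Let $U=U'$ be a node set with complement $\overline U$, and let $[U,\overline U]$ be the set of arcs directed from $U$ to $\overline U$. We write $x(U,\overline U)$ for the sum of $x$ over this set. If an arc $a$ has exactly one end in $U$, then exactly one of $a,a'$ lies in $[U,\overline U]$. Otherwise, neither does.

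A **skew cut** is a partition $[U,\overline U]=A_1\uplus A_2$. It is **odd** if

$$scap(A_1,A_2):=lower(A_2)-cap(A_1)$$

is odd. It is **nontrivial** if the induced network $N[U]$ is connected and both $N[U]$ and $N[\overline U]$ contain an odd cycle. Here, an **odd cycle** is a simple cycle which, along with any arc $a$, also traverses $\bar a'$.

The polytope $\mathscr P(N)$ of [7] is defined by (p1), (p2), (p3), and

$$(p4)\qquad f(A_2)-f(A_1)\ge scap(A_1,A_2)+1\quad\text{for all nontrivial odd skew cuts.}$$

For a fixed skew cut, put

$$\sigma(x):=\sum_{a\in A_1}\bigl(cap(a)-x(a)\bigr)+\sum_{a\in A_2}\bigl(x(a)-lower(a)\bigr).$$

Then (p4) reads $\sigma(f)\ge1$. For integral $x$, we have

$$\sigma(x)\equiv x(U,\overline U)+scap(A_1,A_2)\pmod 2. \tag{3}$$

**Lemma 2.1. (Parity).** *If $x$ is integral and satisfies (p2), and $U=U'$, then*

$$x(U,\overline U)\equiv\tfrac12\sum_{v\in U}|e_x(v)|\pmod2.$$

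*In particular, $D(x)$ is even for every $x\in X$.*

**Proof:** Let $W$ contain one node of each complementary pair in $U$. The right-hand side is congruent to $\sum_{w\in W}e_x(w)$. An arc pair $a,a'$ with $a=uv$ contributes $x(a)(\varepsilon_v-\varepsilon_u)$ to $e_x$. The sum of $\varepsilon_v-\varepsilon_u$ over $W$ is odd if and only if exactly one of $u,v$ is in $U$. This proves the congruence. For the last assertion, take $U=V(N)$. □

**Corollary 2.2.** *Every balanced circulation lies in $\mathscr P(N)$.*

**Proof:** For an odd skew cut and a balanced circulation $x$, the number $\sigma(x)$ is nonnegative, and it is odd by (3) and Lemma 2.1. □

**Lemma 2.3.** *Let $U=U'$. If some walk in $N[U]$ joins two complementary nodes, then $N[U]$ contains an odd cycle.*

**Proof:** Let $q$ be a shortest walk in $N[U]$ joining any two complementary nodes. It repeats no node, and its ends are the only complementary pair on it. Hence, $q\circ\bar q'$ is an odd cycle. □

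## 3. OPTIMUM DECOMPOSITIONS

We use strict complementary slackness in the following form ([9]; see also [15, Section 7.9]): *If a linear program $\min\{w^T\mu: B\mu=b,\ \mu\ge0\}$ has an optimum, then there are primal and dual optima such that $\mu_j>0$ holds if and only if the $j$th dual constraint is tight.*

**Lemma 3.1.** *Let $f$ be a fractional balanced circulation. There is a linear function $c$ on $\mathbb R^{A(N)}$ such that the set $S$ of minimizers of $D+c$ over $X$ satisfies*

$$f=\sum_{x\in S}\mu_x x,\qquad \sum_{x\in S}\mu_x=1,\qquad \mu_x>0\ \text{ for all } x\in S. \tag{4}$$

**Proof:** The constraints (p1) and (p2) define a product of intervals with integral end points, one for each arc pair. Hence, $f$ is in the convex hull of $X$, and the program

$$\min\Bigl\{\sum_{x\in X}\mu_xD(x):\ \sum_{x\in X}\mu_xx=f,\ \sum_{x\in X}\mu_x=1,\ \mu\ge0\Bigr\}$$

has an optimum. The dual variables are a linear function $c$ and a number $\gamma$, subject to $D(x)+c(x)\ge\gamma$ for all $x\in X$. Choose a strictly complementary pair of optima. □

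From now on, $f$, $c$, $S$, and $\mu$ are fixed. The **cost** of a walk or an arc $p$ is $c(p):=c(\chi^p)$. Thus, $c(a')=c(a)=-c(\bar a)$.

Since $e_f=0$, Eq. (4) has the following consequence:

$$\text{If } e_x(r)>0 \text{ for some } x\in S, \text{ then } e_y(r)<0 \text{ for some } y\in S. \tag{5}$$

## 4. EXCHANGES

We show that a unit of excess in a member of $S$ can be moved around at no cost, and we determine the region in which it moves.

**Lemma 4.1.** *Let $x,y\in X$ and $e_x(r)>e_y(r)$. There is a walk $p$ from $r$ to a node $s$ with $e_x(s)<e_y(s)$ such that $x+\chi^q$ and $y-\chi^q$ are in $X$ for every subwalk $q$ of $p$. If $s=r'$, then $e_x(r)\ge e_y(r)+2$.*

**Proof:** Start at $r$ with $z:=x$. As long as some forward or backward arc $a$ leaves the current node such that $z+\chi^a$ lies componentwise between $z$ and $y$, traverse $a$ and add $\chi^a$ to $z$. Each coordinate moves monotonically toward $y$. Hence, the walk stops at some node $s$, and $\chi^q$ lies between $0$ and $y-x$ for every subwalk $q$. This gives $x+\chi^q,\,y-\chi^q\in X$.

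At the end, $z\ge y$ on the arcs leaving $s$, and $z\le y$ on the arcs entering $s$. Thus, $e_z(s)\le e_y(s)$, which by (1) means

$$e_x(s)-\varepsilon_r(s)+1\le e_y(s).$$

This excludes $s=r$. It then gives $e_x(s)<e_y(s)$, with a difference of at least $2$ if $s=r'$. □

**Lemma 4.2.** *Let $x\in S$ and $e_x(r)>0$. Let $p$ be a walk from $r$ to $v$ with $x+\chi^p\in X$. Then $c(p)\ge0$. If $c(p)=0$, then $x+\chi^p\in S$ and $(e_x-\varepsilon_r)(v)\ge0$.*

**Proof:** By (1) and (2), we have $D(x+\chi^p)\le D(x)$, with equality if and only if $(e_x-\varepsilon_r)(v)\ge0$. Since $x$ is a minimizer, $D(x+\chi^p)+c(p)\ge D(x)$. All assertions follow. □

Call a walk **neutral** for $x$ if each of its initial segments $q$ satisfies $x+\chi^q\in X$ and $c(q)=0$.

**Lemma 4.3. (Sign Change).** *Let $x\in S$ and $e_x(r)>0$. Then some walk from $r$ to $r'$ is neutral for $x$.*

**Proof:** By (5), there is $y\in S$ with $e_y(r)<0$, that is, $e_y(r')>0$. Take $p$ and $s$ from Lemma 4.1. For an initial segment $q$ of $p$, apply Lemma 4.2 to $x$ and $q$, and also to $y$ and $\bar q'$. This gives $c(q)\ge0$ and $-c(q)\ge0$, so $p$ is neutral for $x$.

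For $q=p$, the same two applications give $(e_x-\varepsilon_r)(s)\ge0$ and $(e_y-\varepsilon_{r'})(s')\ge0$. By antisymmetry, their sum yields

$$2\varepsilon_r(s)\le e_x(s)-e_y(s)<0.$$

Hence, $s=r'$. □

Let $H$ be the graph on $V(N)$ formed by the arcs $a$ with $c(a)=0$ and $lower(a)<cap(a)$. Note that $H$ does not depend on a particular member of $S$.

**Lemma 4.4. (Components).** *Let $x\in S$ and $e_x(r)>0$, and let $U$ be the node set of the component of $H$ containing $r$. Then:*

*(a) $U=U'$, and every $u\in U$ is the end of a walk $p_u$ in $N[U]$ which starts at $r$ and is neutral for $x$.*

*(b) $e_x$ agrees with $\varepsilon_r$ on $U$.*

*(c) For $a\in[U,\overline U]$, we have $x(a)=cap(a)$ if $c(a)<0$, and $x(a)=lower(a)$ otherwise.*

**Proof:** Let $R$ be the set of ends of the walks from $r$ which are neutral for $x$, including the walk of length zero. Such walks stay in $R$ and use only arcs of $H$, so $R\subseteq U$. We prove (a)–(c) with $R$ in place of $U$, and then show that $R=U$.

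For $u\in R$, choose such a walk $p_u$ ending at $u$. Put $x_u:=x+\chi^{p_u}$ and $d:=e_x-\varepsilon_r$. By Lemma 4.2, we have $x_u\in S$ and $d(u)\ge0$. Hence, $x_u$ has positive excess $d(u)+1$ at $u$. Lemma 4.3, applied to $x_u$, extends $p_u$ to a neutral walk ending at $u'$. Thus, $R=R'$, which is (a). Moreover, both $d(u)$ and $d(u')=-d(u)$ are nonnegative, which is (b).

Let $a=uv$ be an arc with $u\in R$ and $v\notin R$. Since $R=R'$, the vectors $x_u$ and $x_{u'}$ agree with $x$ on $a$ and $a'$.

- If $x(a)<cap(a)$, then Lemma 4.2 for the walk $p_u\circ a$ gives $c(a)\ge0$. Equality would put $v$ into $R$. Hence, $c(a)>0$.
- If $x(a)>lower(a)$, then the same argument for the walk $p_{u'}\circ\bar a'$, which ends at $v'\notin R$, gives $c(a)<0$.

This proves (c). It also shows that $c(a)=0$ forces $lower(a)=cap(a)$. So no arc of $H$ leaves $R$ and, by taking complements, none enters $R$. Therefore, $R=U$. □

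## 5. SEPARATION

It remains to show that the component of Lemma 4.4 supplies a violated inequality.

**Theorem 5.1.** *If a fractional balanced circulation $f$ is not a convex combination of balanced circulations, then it violates (p4) for some nontrivial odd skew cut.*

**Proof:** By (4), some $x\in S$ has a nonzero excess vector, and hence a node $r$ with $e_x(r)>0$. Let $U$ be as in Lemma 4.4, and put

$$A_1:=\{a\in[U,\overline U]:c(a)<0\},\qquad A_2:=[U,\overline U]\setminus A_1.$$

If $z\in S$ has nonzero excess somewhere in $U$, then it has positive excess somewhere in $U$, since $U=U'$. So Lemma 4.4(c) applies to $z$ with the same component $U$, and we obtain

$$\sigma(z)=0\quad\text{for every } z\in S \text{ whose excess does not vanish on } U. \tag{6}$$

In particular, $\sigma(x)=0$.

*The cut is odd and nontrivial.* By Lemmas 4.4(b) and 2.1, $x(U,\overline U)$ is odd. By (3), so is $scap(A_1,A_2)$. The network $N[U]$ is connected and contains $r$ and $r'$, so it contains an odd cycle by Lemma 2.3. Since $U$ contributes exactly $1$ to the even number $D(x)$, the vector $x$ also has positive excess at a node of $\overline U$. The component of $H$ at this node lies in $\overline U$, and Lemmas 4.4(a) and 2.3 give an odd cycle in it.

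*Every $z\in S$ satisfies $\sigma(z)\le1$.* By (6), we may assume that $e_z$ vanishes on $U$. Apply Lemma 4.1 to $x$, $z$, and $r$, obtaining a walk $p$ which ends at a node $s$ with $e_x(s)<e_z(s)$. By Lemma 4.4(b), the only such node in $U$ is $r'$. But $s\ne r'$, since $e_x(r)-e_z(r)=1$. Hence, $s\notin U$.

Let $q$ be the part of $p$ following its last visit to $U$, and let $u\in U$ be the start node of $q$. Put

$$\tilde x:=x+\chi^{p_u}+\chi^q,\qquad \tilde z:=z-\chi^q.$$

The vector $\chi^{p_u}$ is supported on arcs of $N[U]$, and $\chi^q$ vanishes on these arcs. Since $x+\chi^{p_u}$ and $x+\chi^q$ are in $X$, so is $\tilde x$. Also, $\tilde z\in X$ by Lemma 4.1. The excess vectors are

$$e_{\tilde x}=e_x-\varepsilon_r+\varepsilon_s,\qquad e_{\tilde z}=e_z+\varepsilon_u-\varepsilon_s.$$

By (2), we have $D(\tilde x)\le D(x)$ and $D(\tilde z)\le D(z)+2$. The first bound improves by $2$ if $e_x(s)<0$, and the second one improves by $2$ if $e_z(s)>0$. One of these cases occurs, because $e_x(s)<e_z(s)$. As $c(p_u)=0$, we conclude that

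$$D(\tilde x)+D(\tilde z)\le D(x)+D(z),\qquad c(\tilde x)+c(\tilde z)=c(x)+c(z).$$

Since $x$ and $z$ minimize $D+c$, so do $\tilde x$ and $\tilde z$. Now $\tilde z\in S$ has excess $1$ at $u$, and (6) gives $\sigma(\tilde z)=0$. Only the first arc of $q$ crosses the cut. Hence, on $[U,\overline U]$, the vectors $z$ and $\tilde z$ differ in a single arc, and there by one unit. Thus, $\sigma(z)\le1$.

*The inequality is violated.* Since $\sigma$ is affine and $\sigma(x)=0$, Eq. (4) yields

$$\sigma(f)=\sum_{z\in S}\mu_z\,\sigma(z)\le1-\mu_x<1.$$

□

Together with Corollary 2.2, this is the main theorem of [7]:

**Theorem 5.2.** *For every balanced flow network $N$ with integral bounds, $\mathscr P(N)$ is the convex hull of the balanced circulations on $N$.* □

We have not assumed that a balanced circulation exists. If none does, Theorem 5.1 shows that $\mathscr P(N)$ is empty.

The networks which arise from $b$-matching problems have some infinite capacities. These are covered by truncation:

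**Corollary 5.3.** *Theorem 5.2 remains true if the bounds $cap(a)=\infty$ and $lower(a)=-\infty$ are admitted, where (p4) is imposed for the nontrivial skew cuts whose value $scap(A_1,A_2)$ is finite and odd.*

**Proof:** The proof of Corollary 2.2 is unchanged. Conversely, let $f\in\mathscr P(N)$. Replace each infinite upper bound by $\lceil f(a)\rceil+1$ and each infinite lower bound by $\lfloor f(a)\rfloor-1$. An inequality (p4) of the new network either is one of the old inequalities or involves a new bound. In the latter case, $\sigma(f)$ has a term which is at least $1$, and all its terms are nonnegative. So $f$ satisfies every inequality of the new network, and Theorem 5.2 applies. □

As an illustration, take a network modeled on the introductory example of [7]. It has nodes $u,u',v,v'$, bounds $0$ and $1$, and four arc pairs represented by $uu'$, $vv'$, $u'v$, and $u'v'$. In these coordinates, $f=(\frac12,\frac12,1,0)$ is a fractional balanced circulation.

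In Lemma 3.1, we can choose $c(x)=3x(u'v')-3x(u'v)$. Then $S$ consists of the four vectors $(\alpha,\beta,1,0)$ with $\alpha,\beta\in\{0,1\}$, and the components of $H$ are $\{u,u'\}$ and $\{v,v'\}$. The first component gives $A_1=\{u'v\}$ and $A_2=\{u'v'\}$. The resulting inequality $f(u'v')\ge f(u'v)$ cuts off $f$.
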